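\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[headings]{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\newtheorem*{thmmain}{Theorem \ref{thm:main}}
\newtheorem*{thmfrechet}{Theorem \ref{thm:frechet}}
\newtheorem*{thmtransitive}{Theorem \ref{thm:transitive}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\model}{\mathcal{S}}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\De}{De}

\title[Max-linear Bayesian networks under nonlinear mixing]
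{Generic identifiability of max-linear Bayesian networks under nonlinear mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A max-linear Bayesian network is supported on a polytrope. We study networks that are observed only through an unknown proper $C^1$ embedding of this polytrope, so that none of their variables is measured. Assume that the innovations are independent and identically distributed with a known, suitably analytic density. We show that, for almost all weights, one observational distribution determines the weighted transitive reduction of the network, including its weights. For log-normal innovations this holds for every directed acyclic graph. For the other densities it holds when every non-source node of the reduction has a proper ancestor with at least two children. For Fr\'echet innovations and almost all weights, we classify the remaining ambiguities. The proof degenerates the network to the forests that index the faces of its polytrope.
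\end{abstract}

\maketitle

\section{Introduction}
In a max-linear Bayesian network (MLBN), each variable is the largest among its own innovation and the weighted values of its parents. Gissibl and Kl\"uppelberg \cite{GK} proposed these networks as causal models for extreme events. We work with negative logarithms throughout. A directed acyclic graph (DAG) $G=([n],E)$, weights $w\in\RR^E$ and innovations $Z_1,\dots,Z_n$ then define $X$ by
\begin{equation}\label{eq:sem}
X_i=\min\Big(Z_i,\ \min_{e=(j\to i)\in E}(w_e+X_j)\Big).
\end{equation}
If $Z$ has a positive density, the support of $X$ is the \emph{polytrope} (see \cite{JK})
\[
\Q(w)=\{\,x\in\RR^n \mid x_i-x_j\le w_e\text{ for all }e=(j\to i)\in E\,\}.
\]

Am\'endola and Ferry \cite{AF} classified these polytropes and arranged them in a moduli space. They showed that the facets correspond to the edges of the \emph{weighted transitive reduction}, that is, to the edges which are the unique shortest path between their endpoints. The other edges have no influence on $X$. We therefore always assume that $w$ lies in their \emph{open polytrope region} $\K(G)$, the set of weights for which $G$ is its own weighted transitive reduction.

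When $X$ is observed, the pair $(G,w)$ is identifiable \cite{GKL}. We ask whether it remains so when the variables are latent, and one sees only an unknown nonlinear function of all of them.

\begin{definition}
A \emph{mixing map} is a proper injective $C^1$ immersion $f\colon\Q(w)\to M$ into a manifold $M$. Two networks $X$ and $X'$ are \emph{smoothly equivalent} if there are mixing maps $f,f'$ into the same manifold such that $f(X)$ and $f'(X')$ have the same distribution.
\end{definition}

For instance, every diffeomorphism $\RR^n\to M$ restricts to a mixing map. Such a map destroys the coordinates, and with them all conditional independence statements. It preserves the corners of the polytrope and the probability carried by each face.

\begin{example}\label{ex:triangle}
Let $G$ be the directed triangle, with weights $w_{13}<w_{12}+w_{23}$. Let the $e^{-Z_i}$ be independent standard Fr\'echet variables. The polytrope has three facets. The facet of $1\to3$ meets the other two, which are disjoint from each other. Its intersection with the facet of $1\to2$ has positive probability, and its intersection with the facet of $2\to3$ has probability zero. All three facets can therefore be recognized after mixing. With $a_e=e^{-w_e}$, the probabilities that $X$ lies on them are
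\[
\pi_{12}=\frac{a_{12}}{1+a_{12}},\qquad
\pi_{13}=\frac{a_{13}}{1+a_{13}+a_{23}},\qquad
\pi_{23}=\frac{a_{23}}{1+a_{13}+a_{23}},
\]
and these determine the weights.
\end{example}

In general, the incidences of the faces do not determine the DAG, even if we know which faces have probability zero (Example~\ref{ex:diamond}). Our main result shows that the values of the probabilities supply the missing information.

We call a probability density $g>0$ on $\RR$ \emph{admissible} if, for some $\delta>0$, it extends holomorphically to a neighborhood of the strip $|\operatorname{Im}z|\le\delta$ and
\begin{equation}\label{eq:admissible}
\int_\RR\ \sup_{z\in\mathbb{C},\,|z|\le\delta}|g(t+z)|\,dt<\infty .
\end{equation}
A \emph{$g$-network} is a solution of \eqref{eq:sem} whose innovations are independent with density $g$. Put $\bar g(t)=\int_t^\infty g$. The Gaussian density, the logistic density and the Gumbel density $g(t)=\exp(t-e^t)$ are admissible. On the original scale they give log-normal, log-logistic and Fr\'echet innovations.

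A node is \emph{sheltered} if it is not a source and each of its proper ancestors has exactly one child. If no source of $G$ has exactly one child, then $G$ has no sheltered node.

\begin{thmmain}
Let $g$ be admissible and let $G$ be a DAG. Assume that $G$ has no sheltered node, or that $\log(g/\bar g)$ is strictly concave or strictly convex. Then, for all $w$ outside a closed null subset of $\K(G)$, every $g$-network that is smoothly equivalent to the $g$-network on $(G,w)$ has the same weighted DAG, up to relabeling the nodes.
\end{thmmain}

The second alternative holds for the Gaussian and logistic densities, so for these the theorem covers all DAGs. The competing network need not be generic, and its number of nodes is not assumed to be known. Innovations $\mu_i+\lambda Z_i$ with unknown $\mu_i$ and $\lambda>0$ are covered as well, because $(X-\mu)/\lambda$ is then a $g$-network. In that case one recovers the normalized weights $(w_e+\mu_j-\mu_i)/\lambda$. This includes Fr\'echet innovations with unknown scales and an unknown common tail index.

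For the Gumbel density, $\log(g/\bar g)$ is affine, and sheltered nodes do cause ambiguities. We determine them. The \emph{core} of $G$ is obtained by deleting the parents of all sheltered nodes, and $\pi_e$ denotes the probability that $X$ lies on the facet of $e$. We call weights \emph{simple} if their polytrope is a simple polyhedron.

\begin{thmfrechet}
Let $g$ be the Gumbel density and let $G$ be any DAG. For all $w$ outside a closed null subset of $\K(G)$, the $g$-networks on $(G,w)$ and $(G',w')$ are smoothly equivalent if and only if $w'$ is simple and some bijection $E\to E'$ preserves the numbers $\pi_e$, induces an isomorphism of the cores, and matches the sets of incoming edges of the sheltered nodes.
\end{thmfrechet}

For one class of DAGs, which contains the complete DAGs, we need neither generic weights nor knowledge of the innovations. They may even be dependent.

\begin{thmtransitive}
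Let $G$ and $G'$ be transitive DAGs with one source each, let $w\in\K(G)$ and $w'\in\K(G')$, and let both innovation vectors have positive densities. If the two networks are smoothly equivalent, then $G\cong G'$ and the polytropes have the same tropical combinatorial type.
\end{thmtransitive}

The earlier identifiability results for MLBNs known to us assume that each observed coordinate is a measurement of one node. This includes the work of Gissibl, Kl\"uppelberg and Lauritzen \cite{GKL}, its polyhedral development by Ferry \cite{Fer}, the treatment of noise in \cite{AFY}, and the rank-based recovery of ancestral relations by B\"ucher and Krali \cite{BK}. The faces of positive probability correspond to the \emph{impact graphs} of Am\'endola, Kl\"uppelberg, Lauritzen and Tran \cite{AKLT}.

Recovering a causal model behind an unknown mixing is the subject of causal representation learning. For latent vectors with smooth positive densities, one distribution does not suffice \cite{HP,Loc}. Results for arbitrary diffeomorphic mixing therefore use interventions or several environments \cite{Buc,vK,Ng}. Three earlier works are close to ours in spirit. Ahuja, Mahajan, Wang and Bengio \cite{AMWB} use the geometry of the latent support, for polynomial mixing. Kivva, Rajendran, Ravikumar and Aragam \cite{KRRA} recover graphs on discrete latent variables from the components of a mixture. Barin-Pacela, Ahuja, Lacoste-Julien and Vincent \cite{BALV} observe that discontinuities of a density survive every diffeomorphism, and use them to identify quantized factors. We share their idea of relying on singularities. We are not aware of an earlier result that identifies a weighted DAG on continuous latent variables from one distribution under arbitrary diffeomorphic mixing.

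Our proof takes place on the moduli space. The face probabilities embed each generic cone as a closed analytic submanifold of an open simplex. Two such manifolds either meet in a null set or coincide. If they coincide, so do their boundaries, and the boundary contains the model of every forest that indexes a face of the polytrope. We recover the DAG from these forests.

\subsection*{Outline}
Section~\ref{sec:prelim} collects facts on faces of polytropes and their probabilities. In Section~\ref{sec:mixing} we show that these data survive mixing, and prove Theorem~\ref{thm:transitive}. Section~\ref{sec:models} studies how the face probabilities vary with the weights. Section~\ref{sec:recovery} contains the reconstruction of the DAG and the proofs of Theorems~\ref{thm:main} and~\ref{thm:frechet}. We end with open questions.

\section{Tropical preliminaries}\label{sec:prelim}
Cycles and forests refer to the underlying undirected graph. The edge $j\to i$ has \emph{tail} $j$ and \emph{head} $i$. The sets $\An(v)$ of ancestors and $\De(v)$ of descendants both contain $v$. A set of nodes is \emph{ancestral} if it contains all ancestors of its elements.

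\subsection{Faces of polytropes}
We keep $\Q(w)$ in $\RR^n$ and do not divide by the all-ones vector. It has non-empty interior because $G$ is acyclic. The \emph{slack} of $e=(j\to i)$ is $s_e(x)=w_e+x_j-x_i$, and the \emph{tight set} of $x\in\Q(w)$ is
\[
\tau(x)=\{\,e\in E\mid s_e(x)=0\,\}.
\]
The fibers of $\tau$ are the relative interiors of the faces. We write $\Delta(w)$ for the family of all subsets of tight sets.

We use two results of Am\'endola and Ferry. For $w\in\K(G)$, the inequalities $s_e\ge0$ are exactly the facet inequalities \cite[Section 4.1]{AF}. For transitive $G$, tropical combinatorial types correspond to the regular central subdivisions induced by the weights \cite[Theorem 3.9]{AF}. The cells of this subdivision that contain the origin are the convex hulls of $0$ and the vectors $e_i-e_j$ with $(j\to i)\in\tau(x)$. So the tight sets determine the type.

\begin{lemma}\label{lem:faces}
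Let $w\in\K(G)$.
\begin{enumerate}
\item Let $A$ be ancestral with complement $B$. The union of a tight set for the induced DAG $G[A]$ and a tight set for $G[B]$ is a tight set for $G$.
\item For each node $v$, the edges on shortest paths starting at $v$ form a tight set. So do the edges on shortest paths ending at $v$.
\item A directed path belongs to $\Delta(w)$ if and only if it is a shortest path.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), concatenate the two points and subtract a large constant from all coordinates in $B$. For (2), let $d$ be the shortest-path distance. Take $x_u=d(v,u)$ on $\De(v)$, respectively $x_u=-d(u,v)$ on $\An(v)$, and apply (1) with the empty tight set on the complement. For (3), a path from $j$ to $i$ that is tight at $x$ has weight $x_i-x_j$, which is a lower bound for the weight of every such path. The converse follows from (2).
\end{proof}

A vector $w\in\RR^E$ is \emph{simple} if all its tight sets are forests. For $w\in\K(G)$ this says that every face of codimension $k$ lies on exactly $k$ facets. Let $\Omega(G)$ be the set of simple weights in $\K(G)$. If $C$ is an oriented cycle with forward edges $C^+$ and backward edges $C^-$, then for every $x$,
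\begin{equation}\label{eq:cycle}
\sum_{e\in C^+}s_e(x)-\sum_{e\in C^-}s_e(x)=w(C^+)-w(C^-).
\end{equation}
Hence all weights outside finitely many hyperplanes are simple.

The slacks of the edges of a forest can be varied independently by moving $x$. Therefore every subset of a tight set that is a forest is again a tight set, and it remains one after a small change of $w$. By Farkas' lemma, a set outside $\Delta(w)$ also stays outside after a small change of $w$. So $\Omega(G)$ is open and $\Delta(w)$ is locally constant on it.

We call the finitely many connected components of $\Omega(G)$ \emph{chambers}, and write $\Delta(\sigma)$ for the common value of $\Delta(w)$ on a chamber $\sigma$. Each chamber is invariant under the connected group of substitutions
\begin{equation}\label{eq:gauge}
w_e\longmapsto t\,w_e+u_i-u_j\qquad\text{for }e=(j\to i),\quad t>0,\ u\in\RR^n,
\end{equation}
since these dilate and translate the polytrope.

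\subsection{Probabilities of faces}
A \emph{branching} is a forest whose edges have distinct heads. The \emph{roots} of a set $F\subseteq E$ are the nodes that are not heads of edges in $F$. The next lemma is a version of the description of impact graphs in \cite[Theorem 3.3]{AKLT}.

\begin{lemma}\label{lem:impact}
Let $Z$ have a positive density, and let $F$ be a tight set that is a forest. Then $\PP(\tau(X)=F)>0$ if and only if $F$ is a branching. In that case, for a $g$-network,
\begin{equation}\label{eq:mass}
\PP(\tau(X)=F)=\int_{\Q_F}\ \prod_{i\in R}g(x_i)\prod_{i\notin R}\bar g(x_i)\ dx_R,
\end{equation}
where $R$ is the set of roots of $F$ and $\Q_F$ is the face on which $F$ is tight.
\end{lemma}
\begin{proof}
If $\tau(X)=F$, then $X_r=Z_r$ for every root $r$. If $F$ is not a branching, some component has two roots $r,r'$. The event then prescribes the value of $Z_r-Z_{r'}$, so it has probability zero.

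If $F$ is a branching, there is a unique point $x$ with $x_R=Z_R$ and $s_e(x)=0$ for all $e\in F$. By \eqref{eq:sem}, we have $\tau(X)=F$ exactly when this point lies in the relative interior of $\Q_F$ and $Z_i\ge x_i$ for all $i\notin R$. This gives both positivity and \eqref{eq:mass}.
\end{proof}

\section{Polytropes under mixing}\label{sec:mixing}
We first record what two smoothly equivalent networks have in common. Primed symbols always refer to the second network.

\begin{proposition}\label{prop:invariance}
Let $w\in\K(G)$ and $w'\in\K(G')$, let both innovation vectors have positive densities, and suppose that $f(X)$ and $f'(X')$ have the same distribution for mixing maps $f,f'$. Then $n=n'$, the two maps have the same image, and there is a bijection $E\to E'$ under which
\[
\tau(f^{-1}(y))=\tau'(f'^{-1}(y))\qquad\text{for all $y$ in this image.}
\]
In particular, the networks have the same tight sets, $\tau(X)$ and $\tau'(X')$ have the same distribution, and $w'$ is simple if and only if $w$ is.
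\end{proposition}
\begin{proof}
The support of $X$ is $\Q(w)$, since $X\in\Q(w)$ always and $X=Z$ whenever $Z\in\Q(w)$. A mixing map is a homeomorphism onto a closed set. So both images equal the support $S$ of the observed distribution.

Since $f$ is also an immersion, $Df(x)$ maps the tangent cone of $\Q(w)$ at $x$ isomorphically onto the tangent cone of $S$ at $f(x)$. The largest linear subspace in the former cone has the dimension of the smallest face containing $x$. Let $S_k$ be the set of points of $S$ whose tangent cone has a largest linear subspace of dimension $k$. This set depends only on $S$, and its connected components are the images of the relative interiors of the $k$-dimensional faces.

The same holds for $f'$. Thus $f'^{-1}\circ f$ maps faces onto faces of the same dimension. Its action on the facets is the required bijection.
\end{proof}

Sometimes it is enough to know which faces have probability zero.

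\begin{theorem}\label{thm:transitive}
Let $G$ and $G'$ be transitive DAGs with one source each, let $w\in\K(G)$ and $w'\in\K(G')$, and let both innovation vectors have positive densities. If the two networks are smoothly equivalent, then $G\cong G'$ and the polytropes have the same tropical combinatorial type.
\end{theorem}
\begin{proof}
We reconstruct $G$ from the data of Proposition~\ref{prop:invariance}. All shortest paths are single edges. By Lemma~\ref{lem:faces}, the edges entering a node form a tight set, so do the edges leaving a node, and no tight set contains a directed path of length two. By Lemma~\ref{lem:impact}, two edges have the same head if and only if they form a tight set of probability zero. This identifies the nodes other than the source $s$, together with their incoming edges.

For a node $j$, let $E_j$ be the union of all tight sets whose roots lie in $\{s,j\}$. The tail of an edge in a tight set is a root of that set, so every edge of $E_j$ leaves $s$ or $j$. Conversely, $E_j$ contains all edges leaving $j$. For $j=s$ this holds because $s$ is a parent of every other node. For $j\ne s$, use Lemma~\ref{lem:faces}(1) to combine the edges leaving $j$ with the edges from $s$ to the nodes outside $\De(j)$.

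Hence $E_s$ is the set of edges leaving $s$, and $E_j\setminus E_s$ is the set of edges leaving $j\neq s$. The bijection of Proposition~\ref{prop:invariance} is therefore an isomorphism of DAGs. It preserves the tight sets, and thus the type.
\end{proof}

\begin{example}\label{ex:diamond}
Let $G$ be the diamond with edges $1\to2$, $1\to3$, $2\to4$ and $3\to4$, weighted so that the path through $2$ is strictly shorter. Let $G'$ arise by replacing $2\to4$ with $1\to4$, and take any $w'\in\K(G')$. In both networks, a set is tight unless it contains $\{1\to3,\,3\to4\}$. In both, a tight set has positive probability unless it contains the two edges into $4$. Yet $G$ and $G'$ are not isomorphic.
\end{example}

\section{Face models and their degenerations}\label{sec:models}
From now on we fix an admissible density $g$ and consider only $g$-networks. Let $\nu_w$ be the distribution of $\tau(X)$. For a distribution $\nu$ on subsets of $E$, put $\pi_e(\nu)=\sum_{F\ni e}\nu(F)$, and write $\pi_e(w)$ for $\pi_e(\nu_w)$.

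\begin{definition}
The \emph{face model} of a chamber $\sigma$ is $\model(\sigma)=\{\,\nu_w\mid w\in\sigma\,\}$.
\end{definition}

By Lemma~\ref{lem:impact}, every distribution in $\model(\sigma)$ has the same support, namely the set $\Gamma(\sigma)$ of branchings in $\Delta(\sigma)$.

\subsection{Facet probabilities as coordinates}
We use the following inclusion--exclusion identity of Naiman and Wynn \cite{NW}. Let $P=\{x\mid \ell_k(x)\ge0\text{ for all }k\}$ be a non-empty polyhedron, not necessarily bounded. Suppose that at each point of $P$ the affine functions $\ell_k$ that vanish there have linearly independent linear parts. Then
\begin{equation}\label{eq:NW}
\mathbf 1_P(x)=\sum_S(-1)^{|S|}\prod_{k\in S}\mathbf 1[\ell_k(x)<0],
\end{equation}
where $S$ runs over the sets of indices whose functions vanish at a common point of $P$. Koyama \cite{Koy} used this identity to study Gaussian probabilities of polyhedra.

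\begin{lemma}\label{lem:analytic}
The map $w\mapsto\nu_w$ is real analytic on every chamber $\sigma$.
\end{lemma}
\begin{proof}
Fix $F\in\Gamma(\sigma)$ and let $H(x)$ be the integrand in \eqref{eq:mass}. Apply \eqref{eq:NW} to $\Q_F$ inside its affine hull. This writes $\nu_w(F)$ as a signed sum of integrals of $H$ over the cones
\[
K_S(w)=\{\,x\mid s_e(x)=0\text{ for }e\in F,\ s_e(x)<0\text{ for }e\in S\setminus F\,\},\qquad F\subseteq S\in\Delta(\sigma).
\]
The index set does not depend on $w\in\sigma$. Since $S$ is a forest, there is a vector $u^S(w)$, linear in $w$, with $u^S_i-u^S_j=w_e$ for all $e=(j\to i)\in S$. Then $K_S(w)=K_S(0)+u^S(w)$, so the corresponding term is
\[
\pm\int_{K_S(0)}H\big(x+u^S(w)\big)\,dx_R .
\]
By \eqref{eq:admissible}, the function $\bar g(z)=\int_0^\infty g(z+t)\,dt$ is holomorphic and bounded on the strip $|\operatorname{Im}z|<\delta$. For $w$ in a small complex neighborhood of a real point, the integrand is thus holomorphic in $w$, and \eqref{eq:admissible} gives an integrable majorant. Hence the integral is analytic.
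\end{proof}

At a single node, the next statement is the inversion of choice probabilities known from discrete choice theory \cite{HM,BGH}. We apply that argument along a topological order.

\begin{lemma}\label{lem:coordinates}
The map $\pi\colon\Omega(G)\to\RR^E$ is injective and is an analytic diffeomorphism onto an open set.
\end{lemma}
\begin{proof}
Fix a node $i$, and put $V_e=w_e+X_j$ for each edge $e=(j\to i)$. These variables are independent of $Z_i$, so
\[
\pi_e(w)=\EE\big[\mathbf 1[V_e\le V_{e'}\text{ for all $e'$ entering $i$}]\ \bar g(V_e)\big]>0.
\]
This depends only on the weights of edges with head in $\An(i)$. The Jacobian of $\pi$ is therefore block triangular, with one block for each head. The off-diagonal entries of a diagonal block are non-negative, by monotonicity. The sum of its row $e$ is
\[
-\EE\big[\mathbf 1[V_e\le V_{e'}\text{ for all $e'$ entering $i$}]\ g(V_e)\big]<0.
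\]
So each block is strictly diagonally dominant, and the Jacobian is invertible.

Let $w\ne w'$ in $\Omega(G)$, and use the same innovations for both. Let $i$ be the first node in a topological order whose incoming weights differ, so that its parents take the same values in both networks. After exchanging $w$ and $w'$ if necessary, the maximum $c$ of $w'_e-w_e$ over the edges entering $i$ is positive. Let $B$ be the set of edges entering $i$ that attain it. Write $V$ for the minimum of $V_e$ over $B$, and $W$ for the minimum over the other edges entering $i$.

Almost surely at most one edge entering $i$ is tight. Hence
\[
\sum_{e\in B}\pi_e(w')\le\PP(V\le W,\ V+c\le Z_i)<\PP(V\le W,\ V\le Z_i)=\sum_{e\in B}\pi_e(w).\qedhere
\]
\end{proof}

\subsection{The boundary of a face model}
We need two bounds for an edge $e=(j\to i)$. If no edge is tight, then $X=Z$. If all weights are at least $-K$, where $K\ge0$, then $X_j\ge\min_kZ_k-nK$. These observations give
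\begin{align}
\nu_w(\varnothing)&\le\PP(Z_i-Z_j\le w_e),\label{eq:lower}\\
\pi_e(w)&\le\PP\big(w_e\le Z_i-\min\nolimits_kZ_k+nK\big).\label{eq:upper}
\end{align}
So along a sequence on which $\nu_w(\varnothing)$ stays away from zero, all weights are bounded below. If $\pi_e(w)$ also stays away from zero, then $w_e$ is bounded.

\begin{proposition}\label{prop:closed}
The face model $\model(\sigma)$ is closed in the set of distributions with support exactly $\Gamma(\sigma)$.
\end{proposition}
\begin{proof}
Let $w^k\in\sigma$, and suppose that $\nu_{w^k}$ converges to a distribution $\nu$ with support $\Gamma(\sigma)$. This family contains $\varnothing$ and all single edges. By \eqref{eq:lower} and \eqref{eq:upper}, we may assume that $w^k$ converges to some $w\in\RR^E$. It suffices to prove that $w\in\Omega(G)$, since then $w\in\sigma$ and $\nu=\nu_w$.

Suppose that the tight set $D$ of some $x\in\Q(w)$ contains a cycle. The polyhedron
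\[
\{\,y\mid y_i-y_j\le w^k_e-w_e\text{ for all }e=(j\to i)\in D\,\}
\]
is non-empty because $G$ is acyclic. On a minimal face of it, the edges of a spanning forest $T$ of $D$ are tight. This face contains a point $y$ of norm $O(|w^k-w|)$. For large $k$ we get $x+y\in\Q(w^k)$, and so $T\in\Delta(\sigma)$.

Fix one such $T$ and an edge $e\in D\setminus T$. Let $C$ be the cycle in $T\cup\{e\}$, oriented so that $e\in C^+$. The set $C^-$ is contained in $T$ and its edges have distinct heads, so $C^-\in\Gamma(\sigma)$. The endpoints of $e$ lie in different components of $([n],C^-)$. Otherwise $C^-$ would be a directed path parallel to $e$, and a shortest path for $w^k$ by Lemma~\ref{lem:faces}(3), contrary to $w^k\in\K(G)$.

Put $\delta_k=w^k(C^+)-w^k(C^-)$. Since $C\subseteq D$, equation \eqref{eq:cycle} shows that $\delta_k\to0$. Now consider the network with weights $w^k$ and the event $\tau(X)=C^-$. On this event, \eqref{eq:cycle} gives $0\le s_e(X)\le\delta_k$. Moreover, $s_e(X)$ is a constant plus $Z_r-Z_{r'}$, for two distinct roots $r,r'$ of $C^-$. The density $g$ is bounded, so $\nu_{w^k}(C^-)\le\delta_k\sup g\to0$. This contradicts $\nu(C^-)>0$.

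Thus $w$ is simple. As $w$ is a limit of points in $\K(G)$, every edge is a shortest path for $w$. If an edge tied with another path, the construction in Lemma~\ref{lem:faces}(2) would give a tight set containing a cycle. Hence $w\in\Omega(G)$.
\end{proof}

To compare two DAGs, we label the edges of both by the same set $E$.

\begin{corollary}\label{cor:dichotomy}
Let $\sigma$ and $\sigma'$ be chambers of $G$ and $G'$ with $\Gamma(\sigma)=\Gamma(\sigma')$. Then either $\model(\sigma)=\model(\sigma')$, or $\{w\in\sigma\mid\nu_w\in\model(\sigma')\}$ is a closed null subset of $\sigma$.
\end{corollary}
\begin{proof}
By Lemmas~\ref{lem:analytic} and~\ref{lem:coordinates}, the facet probabilities parametrize the two models by analytic maps $\mu$ and $\mu'$, defined on connected open sets $U,U'\subseteq\RR^E$. Consider
\[
A=\{\,p\in U\mid\mu(p)\in\model(\sigma')\,\}=\{\,p\in U\cap U'\mid\mu(p)=\mu'(p)\,\}.
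\]
This set is closed in $U$ by Proposition~\ref{prop:closed}, and near each of its points it is the zero set of an analytic map. By the identity theorem, $A$ is null or $A=U$. By symmetry, $A$ is null or $A=U'$.
\end{proof}

If $F\subseteq E$ is a forest in $G$, the DAG $([n],F)$ has the single chamber $\RR^F$. We denote its face model by $\model(G|F)$. The next result finds these models in the closure of $\model(\sigma)$, by a rule that does not refer to $G$.

\begin{proposition}\label{prop:degeneration}
For every $F\in\Delta(\sigma)$,
\[
\model(G|F)=\big\{\,\nu\in\overline{\model(\sigma)}\ \big|\ \nu(\varnothing)>0,\text{ and }\pi_e(\nu)>0\text{ exactly for }e\in F\,\big\}.
\]
\end{proposition}
\begin{proof}
When no edge outside $F$ is tight, $X$ also solves \eqref{eq:sem} for the forest $F$. The total variation distance therefore satisfies
\begin{equation}\label{eq:coupling}
d_{\mathrm{TV}}\big(\nu_w,\nu_{w|_F}\big)\le\sum_{e\notin F}\pi_e(w).
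\end{equation}
Let $\nu=\lim\nu_{w^k}$ belong to the right-hand side. By \eqref{eq:lower} and \eqref{eq:upper}, a subsequence of $w^k|_F$ converges to some $v\in\RR^F$. Then $\nu=\nu_v$ by \eqref{eq:coupling} and continuity.

Conversely, let $v\in\RR^F$. Choose $w\in\sigma$, a point $x\in\Q(w)$ with $\tau(x)=F$, and $u\in\RR^n$ with $u_i-u_j=v_e$ for all $e=(j\to i)\in F$. For $t>0$, define
\[
w^t_e=t\,s_e(x)+u_i-u_j\qquad\text{for }e=(j\to i)\in E.
\]
These weights lie in $\sigma$ by \eqref{eq:gauge}. They agree with $v$ on $F$, and they tend to $+\infty$ outside $F$ as $t\to\infty$. By \eqref{eq:upper} and \eqref{eq:coupling}, $\nu_{w^t}\to\nu_v$. The positivity conditions hold for $\nu_v$ by Lemma~\ref{lem:impact}.
\end{proof}

\section{Recovering the network}\label{sec:recovery}
We refer to the following condition on the density as \eqref{eq:H}:
\begin{equation}\label{eq:H}
\log h\text{ is strictly concave or strictly convex, where }h=g/\bar g.\tag{H}
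\end{equation}
For the logistic density, $h(t)=1/(1+e^{-t})$. For the Gaussian density, $1/h(t)=\int_0^\infty e^{-tu-u^2/2}\,du$, which is strictly log-convex by H\"older's inequality. So both satisfy \eqref{eq:H}.

\subsection{From forests to the DAG}
Throughout this subsection, $G$ and $G'$ are DAGs on $n$ nodes with edges labeled by $E$, and $\sigma,\sigma'$ are chambers with
\[
\Delta(\sigma)=\Delta(\sigma')=:\Delta\qquad\text{and}\qquad\model(\sigma)=\model(\sigma').
\]
Then $\Gamma(\sigma)=\Gamma(\sigma')$, and Proposition~\ref{prop:degeneration} gives
\begin{equation}\label{eq:forests}
\model(G|F)=\model(G'|F)\qquad\text{for all }F\in\Delta.
\end{equation}
We say that two edges are \emph{independent} under $\nu$ if the events that they are tight are independent.

\begin{lemma}\label{lem:pairs}
Two edges have a common head in $G$ if and only if they do in $G'$. The same holds for common tails. If \eqref{eq:H} holds, then every shortest path of $G$ with two edges is a directed path of $G'$, in the same order.
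\end{lemma}
\begin{proof}
By Lemma~\ref{lem:faces}, each of these three kinds of pairs belongs to $\Delta$. The pairs with a common head are those in $\Delta\setminus\Gamma(\sigma)$, which proves the first claim.

Let $\{e,e'\}\in\Delta$ have distinct heads. Let $I\subseteq(0,1)^2$ be the set of values $(\pi_e(\nu),\pi_{e'}(\nu))$, taken over those $\nu\in\model(G|\{e,e'\})$ under which the two edges are independent. By \eqref{eq:forests}, this set is the same for $G'$. We compute it in each case, writing $v,v'$ for the two weights.

If the edges are disjoint, then $I=(0,1)^2$.

If they have a common tail $j$, then the covariance of the two events equals the covariance of $\bar g(Z_j+v)$ and $\bar g(Z_j+v')$. Both are strictly decreasing functions of $Z_j$, so it is positive. Hence $I=\varnothing$.

Finally, suppose that $e$ ends at the node $i$ where $e'$ starts. Given $X_i=t$, the two events are conditionally independent, with probabilities
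\[
a(t)=\frac{h(t-v)}{h(t-v)+h(t)}\qquad\text{and}\qquad\bar g(t+v').
\]
For $v=0$ we have $a=1/2$, so $I\supseteq\{1/2\}\times(0,1)$. Under \eqref{eq:H}, the function $a$ is strictly monotone for $v\ne0$. The covariance is then non-zero, so $I=\{1/2\}\times(0,1)$. For the opposite order of the edges, the two coordinates are exchanged.

Thus $I=\varnothing$ characterizes a common tail, and under \eqref{eq:H} the set $I$ distinguishes all four configurations.
\end{proof}

For instance, the two face models in Example~\ref{ex:diamond} differ. The edges $1\to2$ and $2\to4$ form a path in $G$, while their counterparts in $G'$ have a common tail.

Without \eqref{eq:H}, a directed path may be indistinguishable from a set of disjoint edges. A second edge at its starting node removes this problem.

\begin{lemma}\label{lem:paths}
Let $s$ be a node of $G$ with at least two children. Every shortest path $e_1,\dots,e_k$ of $G$ that starts at $s$ is a directed path of $G'$, in the same order.
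\end{lemma}
\begin{proof}
We use induction on $k$ and assume $k\ge2$. Write the path as $s=v_0\to v_1\to\dots\to v_k$, and choose an edge $e_0=(s\to a)$ different from $e_1$. By Lemma~\ref{lem:faces}(2), the set $F=\{e_0,\dots,e_k\}$ belongs to $\Delta$. It is therefore a forest in both DAGs. In particular, $e_0$ and $e_k$ are disjoint in $G$.

Give weight zero to all edges of the forest $F$ in $G$. Then $e_0$ fails to be tight exactly when $Z_a<Z_s$, which has probability $1/2$. The edge $e_k$ fails to be tight exactly when $Z_{v_k}$ is the smallest of $Z_{v_0},\dots,Z_{v_k}$. Given this event, the rank of $Z_s$ among these $k+1$ variables is uniform on $\{2,\dots,k+1\}$. The conditional probability of $Z_a<Z_s$ is thus $(k+3)/(2k+4)>1/2$. So $e_0$ and $e_k$ are dependent under some $\nu\in\model(G|F)=\model(G'|F)$.

By induction, $e_1,\dots,e_{k-1}$ form a path $v_0'\to\dots\to v_{k-1}'$ in $G'$. By Lemma~\ref{lem:pairs}, the edge $e_0$ starts at $v'_0$, the heads of all edges of $F$ are distinct, and $e_k$ shares its tail with no other edge of $F$. Suppose that $e_k$ does not start at $v'_{k-1}$. Then none of $v'_1,\dots,v'_{k-1}$ is an endpoint of $e_0$ or $e_k$. In the forest $F$ of $G'$, the equations \eqref{eq:sem} at these endpoints therefore involve only $e_0$ and $e_k$.

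It follows that the marginal of $\nu$ on these two edges lies in $\model(G'|\{e_0,e_k\})=\model(G|\{e_0,e_k\})$. They are disjoint in $G$, so they are independent under $\nu$. This is a contradiction.
\end{proof}

By Lemma~\ref{lem:pairs}, each non-source node $v$ of $G$ corresponds to the unique node $v'$ of $G'$ with the same incoming edges. It remains to compare their outgoing edges. Here we also use the sets that are not in $\Delta$.

\begin{lemma}\label{lem:gluing}
The node $v$ is sheltered if and only if $v'$ is. If $v$ is not sheltered, or if \eqref{eq:H} holds, then $v$ and $v'$ have the same outgoing edges.
\end{lemma}
\begin{proof}
If $v$ is not sheltered, let $\gamma$ be a shortest path to $v$ from a proper ancestor with at least two children. By Lemmas~\ref{lem:pairs} and~\ref{lem:paths}, $\gamma$ is a directed path in $G'$ from a node with at least two children to $v'$. So $v'$ is not sheltered, and the first claim follows by symmetry. If $v$ is sheltered and \eqref{eq:H} holds, let $\gamma$ consist of one edge entering $v$.

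In both cases, $\gamma\in\Delta$ is a shortest path to $v'$ in $G'$, by Lemma~\ref{lem:faces}(3). Let $O$ be the set of edges leaving $v$. By symmetry, it suffices to show that these edges leave $v'$, and we may assume $O\ne\varnothing$. By Lemma~\ref{lem:pairs}, $O$ is the set of all edges leaving some node $u'$ of $G'$.

If $\gamma$ followed by some $e\in O$ is a shortest path in $G$, then $u'=v'$ by Lemma~\ref{lem:paths}, respectively Lemma~\ref{lem:pairs}. Otherwise, Lemma~\ref{lem:faces}(3) gives
\begin{equation}\label{eq:nonfaces}
\gamma\cup\{e\}\notin\Delta\qquad\text{for all }e\in O.
\end{equation}
If $u'$ were a proper ancestor of $v'$, then the edges on shortest paths to $v'$ would include $\gamma$ and an edge of $O$. By Lemma~\ref{lem:faces}(2), this contradicts \eqref{eq:nonfaces}. If $u'\notin\An(v')$, then $\gamma$ lies in the ancestral set $\An(v')$ and each $e\in O$ lies in its complement. By Lemma~\ref{lem:faces}(1), this again contradicts \eqref{eq:nonfaces}. Hence $u'=v'$.
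\end{proof}

\begin{proposition}\label{prop:reconstruction}
The labeling of the edges induces an isomorphism between the cores of $G$ and $G'$, and matches the sets of incoming edges of their sheltered nodes. If $G$ has no sheltered node, or if \eqref{eq:H} holds, it induces an isomorphism $G\cong G'$.
\end{proposition}
\begin{proof}
A parent of a sheltered node has one child and is itself a source or sheltered. So the edges of the core are those whose head is not sheltered, and one node is deleted for each of the other edges. By Lemma~\ref{lem:gluing}, the two cores have the same edge labels and the same number of nodes.

Their non-source nodes correspond, with the same incoming and outgoing edges. The edges whose tails remain unmatched leave sources in both cores, and Lemma~\ref{lem:pairs} groups them by tails in the same way. The nodes that are left over are isolated and equal in number. This gives the isomorphism of cores.

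If $G$ has no sheltered node, then neither has $G'$, and both equal their cores. Under \eqref{eq:H}, the argument of the previous paragraph applies to $G$ and $G'$ themselves.
\end{proof}

\subsection{Identifiability}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $g$ be admissible and let $G$ be a DAG. Assume that $G$ has no sheltered node, or that \eqref{eq:H} holds. Then there is a closed null subset $\mathcal N$ of $\K(G)$ with the following property. If $w\in\K(G)\setminus\mathcal N$, $w'\in\K(G')$, and the $g$-networks on $(G,w)$ and $(G',w')$ are smoothly equivalent, then some isomorphism $G\to G'$ carries $w$ to $w'$.
\end{theorem}
\begin{proof}
Consider a chamber $\sigma$ of $G$, a DAG $G'$ on $[n]$ with edges labeled by $E$, and a chamber $\sigma'$ of $G'$ such that $\Gamma(\sigma)=\Gamma(\sigma')$ and $\model(\sigma)\ne\model(\sigma')$. There are finitely many such choices. Let $\mathcal N$ be the union of the null sets that Corollary~\ref{cor:dichotomy} assigns to them, together with $\K(G)\setminus\Omega(G)$. This set is null and closed in $\K(G)$.

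Let $w\notin\mathcal N$, and let $(G',w')$ be smoothly equivalent to $(G,w)$. By Proposition~\ref{prop:invariance}, $n'=n$ and $w'$ is simple. Moreover, the edges of $G'$ can be labeled so that $\Delta(w)=\Delta(w')$ and $\nu_w=\nu_{w'}$. By the choice of $\mathcal N$, the chambers of $w$ and $w'$ have the same face model. Proposition~\ref{prop:reconstruction} shows that the labeling induces an isomorphism $G\cong G'$. Since $\pi(w)=\pi(w')$, Lemma~\ref{lem:coordinates} gives $w=w'$.
\end{proof}

\begin{remark}
The values of the latent variables are not identifiable when $n\ge2$. In the coordinates $\bar g(x_i)$, the distribution of $X$ has constant density on the interior of the polytrope. It is therefore preserved by a smooth twist that rotates concentric spheres inside a small ball.

On the other hand, the isomorphism in Theorem~\ref{thm:main} is the one given by Proposition~\ref{prop:invariance}. So the tight set of each single observation is identifiable. In other words, one can tell for an observed event at which latent nodes it started and along which edges it spread.
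\end{remark}

\subsection{Fr\'echet innovations}
For the Gumbel density, Proposition~\ref{prop:reconstruction} is sharp. The reason is that the variables $e^{Z_i}$ are exponential, and hence memoryless.

\begin{theorem}\label{thm:frechet}
Let $g(t)=\exp(t-e^t)$ and let $G$ be any DAG. For all $w$ outside a closed null subset of $\K(G)$, and all $G'$ and $w'\in\K(G')$, the following are equivalent.
\begin{enumerate}
\item The $g$-networks on $(G,w)$ and $(G',w')$ are smoothly equivalent.
\item The weights $w'$ are simple, and some bijection $E\to E'$ preserves the numbers $\pi_e$, induces an isomorphism of the cores, and matches the sets of incoming edges of the sheltered nodes.
\end{enumerate}
\end{theorem}
\begin{proof}
Define $\mathcal N$ as in the proof of Theorem~\ref{thm:main}. That proof, with the first assertion of Proposition~\ref{prop:reconstruction}, shows that (1) implies (2) for $w\notin\mathcal N$.

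For the converse, we bring any network with simple weights into a normal form. If there is a sheltered node, let $v$ be the first one in a topological order. Its $k$ parents are sources whose only child is $v$. For $e=(j\to v)$, the variable $\exp(w_e+X_j)$ is exponential with rate $\exp(-w_e)$. So $\exp(X_v)$ is a minimum of independent exponential variables. It has rate $\Lambda=1+\sum_e\exp(-w_e)$, and $\pi_e=\exp(-w_e)/\Lambda$. Put
\[
S_e=\Lambda\big(\exp(w_e+X_j)-\exp(X_v)\big)\qquad\text{for }e=(j\to v).
\]
By memorylessness, the vector $S$ is independent of $X_v$, and its distribution depends only on the numbers $\pi_e$ of the edges entering $v$. The remaining variables depend on the parents of $v$ only through $X_v$. Hence $S$ is independent of the vector of all variables other than these parents.

Replace the coordinates of the parents by $S$, and replace $X_v$ by $X_v+\log\Lambda$, which has density $g$. The coordinates other than $S$ now form a $g$-network on the DAG without the parents of $v$. Its weights $\tilde w$ are simple and its edges have unchanged probabilities $\pi_e$. Its sheltered nodes are those of $G$ other than $v$. The substitution is a diffeomorphism from $\Q(w)$ onto the closed set $[0,\infty)^k\times\Q(\tilde w)$, so it is a mixing map into $\RR^n$.

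Repeating this step gives a mixing map whose output consists of independent blocks. There is one vector $S$ for each sheltered node, and one $g$-network on the core. By Lemma~\ref{lem:coordinates}, the weights of the latter are determined by its facet probabilities. If (2) holds, the two networks thus have the same normal form, up to the order of the coordinates.
\end{proof}

\begin{example}
In a tree directed towards one sink, all non-source nodes are sheltered and the core is a single node. With Fr\'echet innovations and matching facet probabilities, the tree with edges $1\to2$, $2\to4$, $3\to4$ is therefore smoothly equivalent to the tree with edges $1\to3$, $2\to3$, $3\to4$. With log-normal innovations, Theorem~\ref{thm:main} distinguishes them for almost all weights.
\end{example}

\section{Outlook}
We have shown that the faces of a polytrope and their probabilities survive smooth mixing, and that under the hypotheses of Theorem~\ref{thm:main} they determine the weighted DAG. These are statements about distributions. The proof uses analytic continuation and does not provide an estimator or a description of the exceptional set.

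\begin{question}
How many observations of $f(X)$ are needed to recover $(G,w)$, given bounds on the derivatives of $f$ and its inverse? For which densities and DAGs does Theorem~\ref{thm:main} hold for all simple weights?
\end{question}

Theorem~\ref{thm:transitive} needs no knowledge of the innovations, but Example~\ref{ex:diamond} shows that its method does not extend to all DAGs.

\begin{question}
Which DAGs are determined by the face lattice of a generic polytrope, together with the list of faces of probability zero?
\end{question}

Differentiability enters through Proposition~\ref{prop:invariance}. A piecewise linear map can flatten the ridge between two facets with a common head, and for simple weights that ridge carries no probability by which it could be detected.

\begin{question}
What remains identifiable when the mixing map is only bi-Lipschitz?
\end{question}

\end{document}
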